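# Hysteresis and the collapse of multistart in the accelerated proximal gradient method for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal gradient method for multiobjective optimization converges to some weakly Pareto optimal point, and Pareto frontiers are computed by running it from many initial points. This paper asks which points it selects. We consider strongly convex composite problems in which some variables are badly scaled, and prove that, as the scaling degenerates, the iterates approach the motion of an oscillator with hysteresis. Its decaying oscillation can erase all information about the initial point. For a class of bi-objective composite problems, we determine exactly which part of the frontier is reached from distant initial points. It is a proper subarc, and it reduces to one explicit point below a sharp threshold. Furthermore, for quadratic objectives, we prove such a collapse with any number of badly scaled variables or any number of objectives, and we give the selected weights in closed form.

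## 1 Introduction

A multiobjective optimization problem usually has a continuum of Pareto optimal solutions, each representing a different compromise between the objectives. A weighted-sum method returns the compromise that the user specifies. Descent methods, such as the steepest descent [4] and proximal gradient methods [12], need no weights, so the compromise is determined by the initial point and the algorithm.

Tanabe, Fukuda, and Yamashita [13] extended FISTA [2] to this setting and proved the rate $O(1/k^2)$. Their subproblem contains an offset for each objective, which has no effect when there is only one objective. Later work established convergence of the iterates for this method and its variants [5, 14, 15], little-$o$ rates for other momentum factors [5, 16], and continuous-time models [8, 10] extending that of Su, Boyd, and Candès [11].

However, these results locate the limit only among the weakly Pareto optimal points that are no worse than the initial point. For a distant initial point, this says nothing. The question matters because frontiers are computed by multistart. For instance, the experiments in [13] use 100 random initial points per problem and report well-spread frontiers. To our knowledge, the set of points reached in this way has not been studied theoretically.

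Here, we study it when some variables are measured in small units. We apply the method to $F(x,\varepsilon\xi)$, whose Pareto frontier does not depend on $\varepsilon$, and let $\varepsilon\to0$. We prove that $\zeta=\varepsilon\xi$ becomes a weakly damped oscillator, to which $x$ responds with hysteresis. The hysteresis comes from the offsets: they freeze the differences $F_i-F_j$ until the weights reach the boundary of the simplex.

We then determine where the oscillator comes to rest. Consider
$$F_1=G_1(x)+\tfrac12(\zeta+b)^2,\qquad F_2=G_2(x)+\tfrac12(\zeta-b)^2,$$
with strongly convex composite $G_1$ and $G_2$. Let $D_i$ be the loss in $G_i$ at the minimizer of the other function, and let $E=2b^2$ be the corresponding loss in $\zeta$. We show that all distant initial points lead asymptotically to the same Pareto point if and only if
$$4E\max\{D_1,D_2\}\le(D_1+D_2)^2 .$$
We identify this point, and the exact arc that replaces it above the threshold. For example, changing the unit of one variable of the test problem JOS1 makes multistart from a large box return essentially only the midpoint of the frontier. Furthermore, for quadratics with a common Hessian, we prove a collapse with several badly scaled variables or with more than two objectives.

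The mechanism resembles demagnetization by a decaying alternating field, and several of our tools come from mechanics. These are the play operator [3], Helly's theorem as used for rate-independent systems [9], and the comparison argument of Melan's shakedown theorem [7]. In the simplest quadratic case, our limit is a bilinear hysteretic oscillator, whose residual displacement is studied in earthquake engineering [6]. Adly and Attouch [1] added dry friction to scalar inertial methods by design, whereas here a similar effect is already present in the algorithm. The models in [8, 10] concern smooth problems with a vanishing stepsize, while we keep the stepsize fixed.

The paper is organized as follows. Section 2 fixes the setting, and Section 3 recalls the method and gives estimates that are uniform in $\varepsilon$. Section 4 derives the hysteresis limit. Sections 5 and 6 determine the selected points for two composite objectives and for quadratic objectives, respectively.

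## 2 Preliminaries

We write $\Delta^m$ for the standard simplex and $\mathbf 1$ for the vector of ones. We set $s_\pm=\max\{\pm s,0\}$ and $\|v\|_A^2=\langle v,Av\rangle$. Inequalities and absolute values of vectors are componentwise. With $z=(x,\zeta)\in\mathbf R^n\times\mathbf R^p$, we consider
$$\min_z\ F(z),\qquad F_i(x,\zeta)=f_i(x,\zeta)+g_i(x),\quad i=1,\dots,m,\tag{1}$$
under the following standing assumption.

**Assumption 2.1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Each $g_i$ is the sum of a real-valued convex function and the indicator function of a common nonempty closed convex set $S$.

Thus, $F$ is continuous on $\operatorname{dom}F=S\times\mathbf R^p$. For $\nu\in\Delta^m$, let $f_\nu=\sum_i\nu_if_i$, and let $F_\nu=\sum_i\nu_iF_i$ on $\operatorname{dom}F$. The weakly Pareto optimal points are the minimizers of the functions $F_\nu$. They are Pareto optimal and form a compact set $X^\ast$. We also define
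$$\Lambda(x,\zeta)=\{\nu\in\Delta^m\mid x\text{ minimizes }F_\nu(\cdot,\zeta)\text{ on }S\}.$$
This mapping has a closed graph, and strong convexity gives
$$\Lambda(x,\zeta)\ne\emptyset\ \text{ and }\ F(x',\zeta)\le F(x,\zeta)\quad\Longrightarrow\quad x'=x.\tag{2}$$

Finally, we record that a large oscillation survives bounded forcing for a long time.

**Lemma 2.1.** Let $H$ be symmetric positive definite and $\beta\ge0$. Suppose that $\zeta\colon[0,\infty)\to\mathbf R^p$ has a Lipschitz derivative, $\dot\zeta(0)=0$, and $\|\ddot\zeta+\frac3t\dot\zeta+H\zeta\|\le\beta$ almost everywhere. Put $R=\|\zeta(0)\|$ and $N=(\|\zeta\|_H^2+\|\dot\zeta\|^2)^{1/2}$. Then, the following statements hold with constants independent of $\zeta$.

(i) There is $c>0$ such that, for large $R$, we have $N\ge T$ on $[0,T]$, where $T=cR^{1/4}$.

(ii) Let $\tau\ge1$ and $\sigma>0$. On $[\tau,\tau+\sigma]$, the $C^1$ distance between $\zeta$ and the solution of $\ddot\eta+H\eta=0$ with the same data at $\tau$ is at most $C_\sigma(1+N(\tau)/\tau)$.

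*Proof.* Differentiating $N^2$ gives $-3N/t-\beta\le\dot N\le\beta$ almost everywhere.

Part (i): For $R\ge1$, the upper bound gives $\|\dot\zeta\|\le CR$ on $[0,1]$. Hence, $N\ge c_1R$ on $[0,c_1]$ for some $c_1>0$. The lower bound reads $(t^3N)'\ge-\beta t^3$, so $N(t)\ge c_1^4Rt^{-3}-\beta t$ for $t\ge c_1$. It suffices to choose $c$ with $(c_1/c)^4\ge1+\beta$.

Part (ii): On this interval, $\|\ddot\zeta+H\zeta\|\le\beta+3(N(\tau)+\beta\sigma)/\tau$. The claim follows by variation of constants. ∎

## 3 The accelerated method under a change of units

We apply [13, Algorithm 2], without its stopping test, to $(x,\xi)\mapsto F(x,\varepsilon\xi)$ for small $\varepsilon\in(0,1]$. The parameter $\ell$ is fixed and is at least the Lipschitz constant of the scaled gradients. Any $\ell\ge L$ will do. We express the iterates in the variable $z=(x,\varepsilon\xi)$, using the norm
$$\|(x,\zeta)\|_\varepsilon^2=\|x\|^2+\varepsilon^{-2}\|\zeta\|^2 .$$

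**Algorithm 1** ([13]). Let $z^{-1}=z^0\in\operatorname{dom}F$, $\gamma_0=0$, and $t_1=1$. For $k\ge1$, let $t_{k+1}=\sqrt{t_k^2+1/4}+1/2$ and $\gamma_k=(t_k-1)/t_{k+1}$. For $k\ge0$, compute
$$y^{k+1}=z^k+\gamma_k(z^k-z^{k-1}),\qquad z^{k+1}=\operatorname*{argmin}_z\max_i\psi_i^k(z),$$
where
$$\psi^k_i(z)=\langle\nabla f_i(y^{k+1}),z-y^{k+1}\rangle+g_i(x)+f_i(y^{k+1})-F_i(z^k)+\frac\ell2\|z-y^{k+1}\|_\varepsilon^2 .$$

We have $t_k\ge(k+1)/2$, $0\le\gamma_k<1$, and $k(1-\gamma_k)\to3$. Since the subproblems are strongly convex, each iterate depends continuously on $z^0$. By the minimax theorem, there is $\lambda^k\in\Delta^m$ such that $(z^{k+1},\lambda^k)$ is a saddle point of $\sum_i\lambda_i\psi_i^k(z)$ on $\operatorname{dom}F\times\Delta^m$.

**Lemma 3.1** ([13, Lemma 5.2]). For all $k\ge1$ and $z\in\operatorname{dom}F$,
$$t_k^2\min_i[F_i(z^k)-F_i(z)]+\frac\ell2\|t_kz^k-(t_k-1)z^{k-1}-z\|_\varepsilon^2\le\frac\ell2\|z^0-z\|_\varepsilon^2 .$$

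Now, put $v^k=z^k-z^{k-1}$ and $W_i^k=F_i(z^k)+\frac\ell2\|v^k\|_\varepsilon^2$. The first two estimates below are variants of those in [13, Section 5]. The third allows us to exchange the limits in $k$ and $\varepsilon$.

**Lemma 3.2.** Let $z^0$ range over a compact subset of $\operatorname{dom}F$. Then, the following statements hold with $C$ independent of $z^0$, $k$, and $\varepsilon$.

(i) $W_i^{k+1}\le W_i^k-\frac\ell2(1-\gamma_k^2)\|v^k\|_\varepsilon^2-\frac\mu2\gamma_k^2\|v^k\|^2$. In particular, $F(z^k)\le F(z^0)$, $\|z^k\|\le C$, and $\sum_k\|v^k\|^2\le C$.

(ii) $F_{\lambda^k}(z^{k+1})-F_{\lambda^k}(z)\le\frac\ell2\big(\|z-y^{k+1}\|_\varepsilon^2-\|z-z^{k+1}\|_\varepsilon^2\big)$ for all $z\in\operatorname{dom}F$.

(iii) The iterates converge to a point $\Pi_\varepsilon(z^0)\in X^\ast$, and
$$\|z^k-\Pi_\varepsilon(z^0)\|+\|v^k\|_\varepsilon\le\frac C{\varepsilon k}\qquad\text{for all }k\ge2 .$$

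*Proof.* Parts (i) and (ii): The descent lemma, the saddle point property, and strong convexity give
$$\begin{aligned}F_i(z^{k+1})-F_i(z^k)&\le\sum_j\lambda_j^k\psi_j^k(z^{k+1})\le\sum_j\lambda_j^k\psi_j^k(z)-\frac\ell2\|z-z^{k+1}\|_\varepsilon^2\\&\le F_{\lambda^k}(z)-F_{\lambda^k}(z^k)-\frac\mu2\|z-y^{k+1}\|^2+\frac\ell2\|z-y^{k+1}\|_\varepsilon^2-\frac\ell2\|z-z^{k+1}\|_\varepsilon^2 .\end{aligned}$$
Taking $z=z^k$ proves (i). Averaging over $i$ with the weights $\lambda^k$ proves (ii).

Part (iii): Lemma 3.1 with $z=z^k$ gives $(t_k-1)\|v^k\|_\varepsilon\le C/\varepsilon$. The supremum $\sup_z\min_i[F_i(z^k)-F_i(z)]$ can be restricted to the bounded set $\{F\le F(z^0)\}$, so the same lemma bounds it by $C/(\varepsilon k)^2$. By the minimax theorem, it equals $F_\nu(z^k)-\min F_\nu$ for some $\nu\in\Delta^m$. Let $z_\nu\in X^\ast$ minimize $F_\nu$. For all $j\ge k$, part (i) yields
$$\frac\mu2\|z^j-z_\nu\|^2\le\langle\nu,W^k\rangle-\min F_\nu\le\frac C{(\varepsilon k)^2}.$$
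Thus, the iterates form a Cauchy sequence with the stated rate, and their limit lies in $X^\ast$. ∎

Our subject is the selection map $\Pi_\varepsilon$.

## 4 The hysteresis limit

This section describes Algorithm 1 on the time scale $t=kh$, where $h=\varepsilon/\sqrt\ell$. We write $k(t)=\lfloor t/h\rfloor$ and $\pi^k=(\zeta^k-\zeta^{k-1})/h$.

**Definition 4.1.** A *limit motion* is a bounded continuous curve $z=(x,\zeta)\colon(0,\infty)\to\operatorname{dom}F$ such that $\zeta$ extends to $[0,\infty)$ with a Lipschitz derivative, $\dot\zeta(0)=0$, and the following conditions hold.

(a) $\Lambda(z(t))\neq\emptyset$ for all $t>0$. Moreover, there is a measurable selection $\lambda(t)\in\Lambda(z(t))$ such that, almost everywhere,
$$\ddot\zeta+\frac3t\dot\zeta+\nabla_\zeta f_{\lambda(t)}(z(t))=0 .$$

(b) With $W_i(t)=F_i(z(t))+\frac12\|\dot\zeta(t)\|^2$, each function
$$Z_i(t)=-W_i(t)-\int_0^t\frac3s\|\dot\zeta(s)\|^2ds$$
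is nondecreasing. It is constant near every $t$ at which all $\nu\in\Lambda(z(t))$ have $\nu_i>0$.

(c) As $t\to\infty$, we have $\dot\zeta(t)\to0$, and $z(t)$ converges to a point $z(\infty)\in X^\ast$.

Condition (b) is the hysteresis law. Since $F_i-F_j=Z_j-Z_i$, the differences between the objectives are frozen while all weights are positive. It also implies that each $W_i$ is nonincreasing.

**Theorem 4.1.** Let $\varepsilon_j\to0$, and let $z_j^0\to(x^0,\zeta^0)$ in $\operatorname{dom}F$. Then, there are a subsequence and a limit motion with $\zeta(0)=\zeta^0$ such that
$$(\zeta^{k(t)},\pi^{k(t)})\to(\zeta(t),\dot\zeta(t))\ \text{ uniformly on }[0,\infty),\qquad\Pi_{\varepsilon_j}(z_j^0)\to z(\infty).$$

*Proof.* We omit $j$ and pass to subsequences without relabeling.

*Compactness.* Optimality of $z^{k+1}$ with respect to $\zeta$ reads
$$\pi^{k+1}=\gamma_k\pi^k-h\nabla_\zeta f_{\lambda^k}(y^{k+1}).\tag{3}$$
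The gradients are bounded, so $\|\pi^k\|\le Ckh$. Since $k(1-\gamma_k)$ is bounded, it follows that $\|\pi^{k+1}-\pi^k\|\le Ch$. By the Arzelà–Ascoli theorem, $(\zeta^{k(t)},\pi^{k(t)})$ converges locally uniformly to some $(\zeta,\dot\zeta)$, where $\dot\zeta$ is Lipschitz and $\dot\zeta(0)=0$.

By Helly's theorem, $W^{k(t)}$ converges pointwise to a nonincreasing function $W$. We may also assume that $\lambda^{k(\cdot)}$ converges weakly\* in $L^\infty$ to some $\lambda$. Finally, Lemma 3.2 (i) gives $\int_0^\infty\|v^{k(t)}\|^2dt\le Ch$. Hence, we may assume that $v^{k(t)}\to0$ and $v^{k(t)+1}\to0$ for almost every $t$. We call such times good.

*The curve $x$.* Let $t$ be good, $k=k(t)$, and $x'\in S$. Lemma 3.2 (ii) with $z=(x',\zeta^{k+1})$, together with (3), gives
$$\langle\lambda^k,F(z^{k+1})-F(x',\zeta^{k+1})\rangle\le C_{x'}\big(\|v^k\|+\|v^{k+1}\|+h^2\big)\to0 .\tag{4}$$
Put $r(t)=W(t)-\frac12\|\dot\zeta(t)\|^2\mathbf 1$. Every accumulation point $\bar x$ of $x^{k(t)}$ then satisfies
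$$F(\bar x,\zeta(t))=r(t),\qquad\Lambda(\bar x,\zeta(t))\ne\emptyset.\tag{5}$$
By (2), such a point is unique, so $x^{k(t)}$ converges.

Now, let $t>0$ be arbitrary. Approaching $t$ by good times from either side, we obtain points $\bar x_\pm$ that satisfy (5) with $r(t\pm)$ in place of $r(t)$. Since $r(t+)\le r(t-)$, relation (2) gives $\bar x_+=\bar x_-$. Therefore, $r$ is continuous, and (5) has a unique solution $x(t)$ for every $t>0$. This solution is bounded and has a closed graph, so it is continuous.

*Conditions (a) and (c).* The points $z^{k(t)+1}$ and $y^{k(t)+1}$ converge to $z(t)$ boundedly and almost everywhere. Relations (3) and (4) are linear in $\lambda^k$. We can thus pass to the limit in the summed form of (3), where $(1-\gamma_{k(t)})/h\to3/t$, and in (4) for a countable dense set of $x'\in S$. This proves (a). Condition (c), the uniform convergence on $[0,\infty)$, and the convergence of $\Pi_\varepsilon(z^0)$ follow from Lemma 3.2 (iii), whose bound is $O(1/t)$ uniformly in $\varepsilon$.

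*Condition (b).* We have $\ell\|v^k\|_\varepsilon^2\ge\|\pi^k\|^2$ and $(1-\gamma_{k(t)}^2)/(2h)\to3/t$. Hence, summing Lemma 3.2 (i) shows that every $Z_i$ is nondecreasing.

Suppose that all $\nu\in\Lambda(z(\bar t))$ have $\nu_i>0$. Since $\Lambda$ has a closed graph, $\lambda_i\ge c>0$ almost everywhere on an interval around $\bar t$. Put $\phi(t)=\nabla_\zeta f_{\lambda(t)}(z(t))$. For almost every $t$, the vector $(0,\phi(t))$ is a subgradient of $F_{\lambda(t)}$ at $z(t)$. Combining the subgradient inequality with the equation in (a), we get
$$c[Z_i(t')-Z_i(t)]\le\langle\lambda(t),Z(t')-Z(t)\rangle\le\int_t^{t'}\langle\phi(s)-\phi(t),\dot\zeta(s)\rangle\,ds$$
for almost every $t$ in this interval and all $t'>t$. Thus, $Z_i$ is Lipschitz there, and its right derivative vanishes at almost every Lebesgue point of $\phi$. It is therefore constant. ∎

We do not need uniqueness of limit motions, because the estimates below hold for all of them.

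## 5 Selection for two composite objectives

In this section, $m=2$, $p=1$, and
$$F_1(x,\zeta)=G_1(x)+\tfrac12(\zeta+b)^2,\qquad F_2(x,\zeta)=G_2(x)+\tfrac12(\zeta-b)^2,\qquad b>0.\tag{6}$$
The functions $G_i$ may contain nonsmooth terms and constraints, as in Assumption 2.1. We assume that their minimizers $a_1$ and $a_2$ are distinct. Additive constants do not affect the algorithm, so we take $G_i(a_i)=0$. Define
$$D_1=G_1(a_2),\qquad D_2=G_2(a_1),\qquad D=D_1+D_2,\qquad E=2b^2 .$$

The function $u=F_1-F_2$ maps $X^\ast$ homeomorphically onto $[-D_2-E,D_1+E]$, and we use it as a coordinate on the frontier. We will show that the part reached from distant initial points is
$$I=[u^\ast-\delta_1,\,u^\ast+\delta_2],\qquad u^\ast=(D_1-D_2)\Big(\frac12+\frac ED\Big),\qquad\delta_i=\frac{(2\sqrt{ED_i}-D)_+^2}{2D}.\tag{7}$$

Let us first define
$$w=\frac D{2b},\qquad X_c=\frac w2+b\,\frac{D_1-D_2}D,\qquad Y_c=w-X_c .$$
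Direct calculations show that $X_c,Y_c>-b$, that $u^\ast=2bX_c-D_2=D_1-2bY_c$, and that
$$(X_c+b)^2=(Y_c-b)^2+2D_1,\qquad(Y_c+b)^2=(X_c-b)^2+2D_2.\tag{8}$$
Moreover, $Y_c-b=(D^2-4ED_1)/(4bD)$. Hence, $\delta_1>0$ if and only if $Y_c<b$, and in both cases
$$2b\sqrt{2D_1+(Y_c-b)_+^2}=2b(X_c+b)-\delta_1.\tag{9}$$

Now, fix a limit motion and write $u(t)=u(z(t))$. We call $\tau>0$ a *right turn* of amplitude $X=\zeta(\tau)$ if $\dot\zeta(\tau)=0$, $x(\tau)=a_1$, and $X\ge-b$. We call it a *left turn* of amplitude $Y=-\zeta(\tau)$ if $\dot\zeta(\tau)=0$, $x(\tau)=a_2$, and $Y\ge-b$. Exchanging the objectives and the sign of $\zeta$ gives a mirror version of each statement below. The constants $C$ depend only on $b$, $D_1$, and $D_2$.

**Lemma 5.1.** The following statements hold.

(i) We have $2b\zeta-D_2\le u\le2b\zeta+D_1$. The first inequality is an equality exactly when $x=a_1$, and the second exactly when $x=a_2$.

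(ii) For $0<\tau\le t$,
$$\min\Big\{u(\tau),\ 2b\min_{[\tau,t]}\zeta+D_1\Big\}\le u(t)\le\max\Big\{u(\tau),\ 2b\max_{[\tau,t]}\zeta-D_2\Big\}.$$

(iii) If $\dot\zeta(\tau)=0$, $\zeta(\tau)\ge b+w$, and $\zeta\le b$ at some earlier positive time, then $\tau$ is a right turn.

*Proof.* Part (i): The point $x(t)$ is Pareto optimal for $(G_1,G_2)$, so $0\le G_i(x(t))\le D_i$. The claim follows from $u=G_1-G_2+2b\zeta$.

Part (ii): If $x(t)\ne a_1$, then $(1,0)\notin\Lambda(z(t))$, so $Z_2$ is constant near $t$. Thus, $u=Z_2-Z_1$ is locally nonincreasing wherever $u>2b\zeta-D_2$. This gives the upper bound, and the lower bound is its mirror version.

Part (iii): Let $\tau_0$ be the last time before $\tau$ with $\zeta=b$. On $(\tau_0,\tau)$, we have $(t^3\dot\zeta)'\le-t^3(\zeta-b)<0$, so $\dot\zeta>0$ there. Parts (i) and (ii) give
$$u(\tau)\le\max\{2b^2+D_1,\ 2b\zeta(\tau)-D_2\}=2b\zeta(\tau)-D_2 .$$
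Hence, $x(\tau)=a_1$. ∎

The next lemma describes one swing of the oscillator.

**Lemma 5.2.** Let $\tau$ be a right turn of amplitude $X$. Then, one of the following alternatives holds.

(i) The function $u$ is constant on $[\tau,\infty)$, and $X\le X_c+C(1+|X|)/\tau$.

(ii) We have $X\ge X_c$, and there is a later left turn whose amplitude $Y$ satisfies $X+Y\ge w$ and
$$\big|(Y+b)^2-(X-b)^2-2D_2\big|\le C(1+X^2)/\tau .$$

*Proof.* Define
$$U(s)=\min_x\max\{F_1(x,s)-u(\tau),\ F_2(x,s)\}.$$
The function $U(s)-s^2/2$ is convex. Since $u(\tau)=2bX-D_2$, taking $x=a_2$ shows that $U(s)=\frac12(s-b)^2$ for $s\le X-w$. In particular,
$$W_2(t)\ge U(\zeta(t))\qquad\text{whenever }\zeta(t)\le X-w.\tag{10}$$

For $t\ge\tau$, we have $\frac12(\zeta(t)+b)^2\le W_1(\tau)=\frac12(X+b)^2$, so $\zeta(t)\le X$. By Lemma 5.1 (ii), $u(t)=u(\tau)$ as long as $\zeta$ has not gone below $X-w$. During that time, every $\nu\in\Lambda(z(t))$ satisfies
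$$U(s)\ge\min_xF_\nu(x,s)-\nu_1u(\tau)\qquad\text{for all }s,$$
and both sides equal $F_2(z(t))$ at $s=\zeta(t)$. Therefore,
$$F_2(z(t))=U(\zeta(t)),\qquad\nabla_\zeta f_\nu(z(t))\in\partial U(\zeta(t)).\tag{11}$$
In particular, $U(X)=W_2(\tau)=D_2+\frac12(X-b)^2$, which gives
$$U(X)-U(X-w)=w(X-X_c).\tag{12}$$

If $X<X_c$, then (10) and (12) show that $\zeta$ never reaches $X-w$ after $\tau$. Thus, (i) holds.

Now, let $X\ge X_c$. By (12), the minimizer $\bar s$ of $U$ satisfies $\bar s<X$. Hence, (11) and the equation of motion give $\dot\zeta<0$ just after $\tau$. Let $(\tau,\tau')$, with $\tau'\le\infty$, be the maximal interval on which $\dot\zeta<0$, and put $s'=\zeta(\tau')$.

On this interval, Lemma 5.1 gives $u=\min\{u(\tau),2b\zeta+D_1\}$. Consequently, $x\ne a_1$, the function $Z_2$ is constant, and $F_2(z)=U(\zeta)$ throughout. In other words,
$$\frac12\dot\zeta(t)^2+U(\zeta(t))+\int_\tau^t\frac3s\dot\zeta(s)^2ds=U(X).\tag{13}$$
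Differentiation yields $(t^3\dot\zeta)'=-t^3U'(\zeta)$ almost everywhere. If $s'>\bar s$, then $U'(\zeta)$ would have a positive lower bound, and $\dot\zeta$ could not tend to zero at $\tau'$. Thus, $s'\le\bar s$. Since $U\ge0$, identity (13) also gives $|\dot\zeta|\le C(1+|X|)$, and therefore
$$0\le U(X)-U(s')\le C(1+|X|)(X-s')/\tau.\tag{14}$$

Suppose that $s'\ge X-w$. The function $U$ is strictly decreasing to the left of $s'$, so $U(X-w)\ge U(s')=W_2(\tau')$. By (10), $\zeta$ never goes below $X-w$ after $\tau$, so $u$ remains constant. Relations (12) and (14) give the bound in (i).

Suppose instead that $s'<X-w$. On the last part of the swing, $\zeta-b$ solves the Bessel-type equation $\ddot\eta+\frac3t\dot\eta+\eta=0$, whose nonzero solutions oscillate. Hence, $\tau'<\infty$. We have $x(\tau')=a_2$ and $s'-b=U'(s')\le0$, so $\tau'$ is a left turn of amplitude $Y=-s'$. Finally, $U(s')=\frac12(Y+b)^2\le U(X)$ implies $X-s'\le C(1+|X|)$, and (14) gives (ii). ∎

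We can now determine the points selected by the algorithm.

**Theorem 5.1.** Let $F$ be given by (6), and let $I$ be defined by (7).

(i) There are $C$ and $R_0$, depending only on $b$, $D_1$, and $D_2$, such that for every $R\ge R_0$ and every compact set $K\subseteq\operatorname{dom}F\cap\{|\zeta|\ge R\}$,
$$\limsup_{\varepsilon\to0}\ \sup_{z^0\in K}\ \operatorname{dist}\big(u(\Pi_\varepsilon(z^0)),I\big)\le CR^{-1/4}.$$

(ii) No smaller closed set has this property. More precisely, for all $\bar u\in I$, $x^0\in S$, and $R,\delta>0$, there is a compact set $K\subseteq\{x^0\}\times\{|\zeta|\ge R\}$ such that
$$\liminf_{\varepsilon\to0}\ \inf_{z^0\in K}\ |u(\Pi_\varepsilon(z^0))-\bar u|\le\delta .$$

*Proof.* Part (i): By Theorem 4.1, it suffices to bound $\operatorname{dist}(u(\infty),I)$ for every limit motion with $|\zeta(0)|\ge R$. Lemma 2.1 applies with $H=1$ and $\beta=b$. Let $T$ be the time given there, so that $N(T)\ge T$.

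For large $R$, the function $\zeta$ is within $N(T)/2$ of a sinusoid of amplitude $N(T)$ and period $2\pi$ on $[T,T+4\pi]$. Maximizing $\zeta$ between two consecutive minima of the sinusoid and using Lemma 5.1 (iii), we find a right turn after $T$ of amplitude at least $T/2$. For large $R$, alternative (i) of Lemma 5.2 is impossible at this turn.

We now apply Lemma 5.2 and its mirror version alternately. Alternative (ii) moves $\zeta$ by at least $w$. Since $\zeta$ is continuous and converges, this happens only finitely many times. Suppose that the last turn is a right one, of amplitude $X$. Then,
$$u(\infty)=2bX-D_2,\qquad-b\le X\le X_c+C/T .$$
The preceding left turn has an amplitude $Y\ge Y_c$ with
$$\big|(X+b)^2-(Y-b)^2-2D_1\big|\le C(1+Y^2)/T .$$
For large $T$, this first shows that $Y$ is bounded, and then that
$$X+b\ge\sqrt{2D_1+(Y_c-b)_+^2}-C/T .$$
By (9), $u(\infty)$ is within $C/T$ of $[u^\ast-\delta_1,u^\ast]$. If the last turn is a left one, the mirror argument places $u(\infty)$ within $C/T$ of $[u^\ast,u^\ast+\delta_2]$.

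Part (ii): If $I$ is a single point, the claim follows from (i). Otherwise, by density and symmetry, we may assume that $u^\ast-\delta_1<\bar u<u^\ast$. We may also enlarge $R$.

We first run the swings backward. Put $X_0=(\bar u+D_2)/(2b)$, which lies in $(\sqrt{2D_1}-b,X_c)$ by (9), and define
$$Y_l=b+\sqrt{(X_{l-1}+b)^2-2D_1},\qquad X_l=b+\sqrt{(Y_l+b)^2-2D_2}\qquad(l\ge1).$$
We have $Y_1>b>Y_c$. By (8) and induction, these numbers are well defined, with $Y_l>Y_c$ and $X_l>X_c$ for $l\ge1$. Factoring the differences of squares gives
$$Y_{l+1}-Y_l=4b-\frac{2D_2}{X_l+Y_l}-\frac{2D_1}{X_l+Y_{l+1}} .$$
Both denominators exceed $w$, so $Y_l$ increases. They therefore exceed $w+Y_1-Y_c$, so $Y_l\to\infty$. Fix $l$ with $\hat Y:=Y_l>b+w$.

Suppose that a limit motion with $\zeta(0)\ge R$ has $-\hat Y$ as a critical value of $\zeta$, attained at a time $\tau$. For large $R$, Lemma 2.1 (i) gives $\tau\ge cR^{1/4}$. By the mirror version of Lemma 5.1 (iii), $\tau$ is a left turn. Lemma 5.2 then shows that the following turns have the amplitudes $X_{l-1},Y_{l-1},\dots,X_0$, up to errors $O(1/\tau)$. Since $X_0<X_c$, the function $u$ is constant afterward. Thus, $|u(\infty)-\bar u|\le\delta$ for large $R$. It remains to obtain such a motion as a limit of runs with bounded initial points.

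For the run from $(x^0,\zeta^0)$, let $\mathcal N_\varepsilon(\zeta^0)$ be the number of indices $k$ with $\zeta^{k-1}\ge-\hat Y>\zeta^k$. This number is finite because $|\zeta|\le b$ on $X^\ast$. If runs converge as in Theorem 4.1 and $-\hat Y$ is not a critical value of the limit, then their counts eventually equal the number of downward crossings of $-\hat Y$ by the limit.

Choose $\varepsilon_j\to0$ such that the runs from $\zeta^0=R$ converge. If $-\hat Y$ is a critical value of their limit, we are done. Otherwise, $\mathcal N_{\varepsilon_j}(R)$ is eventually a constant $\mathcal N$. By Lemma 2.1, there is $R'>R$ such that every limit motion with $\zeta(0)=R'$ passes from positive values to values below $-\hat Y$ more than $\mathcal N$ times. Hence, $\mathcal N_{\varepsilon_j}(R')>\mathcal N$ for large $j$.

For each such $j$, bisection gives arbitrarily close pairs of points in $[R,R']$ with different counts. By continuity of the iterates, we can choose a pair whose values $\zeta^k$ differ by at most $1/j$ for all $k\le j/\varepsilon_j$. Along a subsequence, the two families of runs converge to limit motions with the same $\zeta$. Since their counts differ, $-\hat Y$ is a critical value of this $\zeta$. The claim follows with $K=\{x^0\}\times[R,R']$. ∎

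**Corollary 5.1.** The set $I$ in Theorem 5.1 is a single point if and only if
$$4E\max\{D_1,D_2\}\le(D_1+D_2)^2 .$$
In all cases, it excludes a neighborhood of each end of the frontier.

*Proof.* The inequality says that $\delta_1=\delta_2=0$. For the second claim, (9) gives $u^\ast-\delta_1\ge-D_2-E+2\sqrt{ED_1}$, and the other end is symmetric. ∎

We close this section with two consequences.

**Remark 5.1.**

(i) If $D_1=D_2$, let $\theta=E/(D_1+E)$ be the share of the badly scaled variable in the conflict between the objectives. The fraction of the frontier covered by $I$, measured in $u$, is zero for $\theta\le1/2$. For $\theta>1/2$, it is $1-2\sqrt{\theta(1-\theta)}$.

(ii) The problem JOS1 in $d\ge2$ variables has $F_1=\|z\|^2/d$ and $F_2=\|z-2\cdot\mathbf 1\|^2/d$. With its usual scaling, every Pareto point $2s\mathbf 1$, $s\in[0,1]$, is reached from the whole hyperplane through it orthogonal to $\mathbf 1$. Indeed, the constant weights $(1-s,s)$ solve all subproblems there. If instead one coordinate is badly scaled, an affine change of that coordinate gives (6) with $\theta=1/d$. Thus, for every $\delta>0$ and every sufficiently large centered cube in the variables $z$, the following holds for all small $\varepsilon$: a uniformly random initial point in the cube leads to within $\delta$ of the point $\mathbf 1$ with probability at least $1-\delta$.

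## 6 Selection for quadratic objectives

This section allows several badly scaled variables, coupling between $x$ and $\zeta$, and more objectives. Let
$$F_i(z)=\tfrac12\|z-a_i\|_A^2,\qquad A=\begin{pmatrix}A_{xx}&A_{x\zeta}\\A_{\zeta x}&A_{\zeta\zeta}\end{pmatrix}\succ0,\qquad a_i\in\mathbf R^{n+p}.\tag{15}$$
Up to constants, these are least-squares problems with one design matrix and $m$ targets. Put $J=A_{xx}^{-1}A_{x\zeta}$ and $H=A_{\zeta\zeta}-A_{\zeta x}J$. Completing the square gives
$$F_i(x,\zeta)=\tfrac12\|x+J\zeta-d_i\|_{A_{xx}}^2+\tfrac12\|\zeta-c_i\|_H^2,\qquad\text{where }a_i=(d_i-Jc_i,\,c_i).$$

We assume that $d_1,\dots,d_m$ are affinely independent. Let $\Gamma_{ij}=\langle d_i,A_{xx}d_j\rangle$, and let the columns of $V$ form a basis of $\mathbf 1^\perp$. Define
$$P=V(V^\top\Gamma V)^{-1}V^\top,\qquad B=-H(c_1,\dots,c_m),\qquad M=H+BPB^\top .$$
Then, $P\mathbf 1=0$, and $P\Gamma$ is the identity on $\mathbf 1^\perp$. Let $\varphi_1,\dots,\varphi_p$ be orthonormal eigenvectors of $M$ with eigenvalues $\omega_r^2$, where $\omega_r>0$. Set
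$$q^r=\frac{PB^\top\varphi_r}{\omega_r}\in\mathbf 1^\perp,\qquad Q=P-\sum_{r=1}^pq^r(q^r)^\top .$$
The Woodbury identity gives $Q=V[V^\top(\Gamma+B^\top H^{-1}B)V]^{-1}V^\top$. Thus, $Q$ is positive definite on $\mathbf 1^\perp$.

We first split the weights into a center and oscillating modes.

**Lemma 6.1.** For every limit motion of (15), there are continuous functions $\bar\lambda$ and $\alpha_1,\dots,\alpha_p$, with values in $\mathbf R^m$ and $\mathbf C$, such that
$$\lambda=\bar\lambda+\sum_rq^r\operatorname{Re}\alpha_r,\qquad d\bar\lambda=Q\,dZ,\qquad\lambda_i\,dZ_i=0,\tag{16}$$
$$d\alpha_r=\mathrm i\Big(\omega_r\alpha_r-\frac3t\operatorname{Im}\alpha_r\Big)dt+\langle q^r,dZ\rangle.\tag{17}$$
Moreover, $\operatorname{Im}\alpha_r=-\langle\varphi_r,\dot\zeta\rangle$, $|\alpha_r|\le C(1+\|\zeta\|+\|\dot\zeta\|)$, and $z(\infty)=\sum_i\bar\lambda_i(\infty)a_i$.

*Proof.* The condition $\lambda\in\Lambda(z)$ means $x+J\zeta=\sum_i\lambda_id_i$. Hence, $\lambda(t)$ is unique and continuous, and $\lambda_i\,dZ_i=0$ by Definition 4.1 (b). The equation of motion becomes
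$$\ddot\zeta+\frac3t\dot\zeta+H\zeta+B\lambda=0.\tag{18}$$
Up to a constant vector and a multiple of $\mathbf 1$, we have $Z=\Gamma\lambda-B^\top\zeta$. Therefore, $\rho=\lambda-PB^\top\zeta$ satisfies $d\rho=P\,dZ$. Put $\eta=\zeta+M^{-1}B\rho$, so that $H\zeta+B\lambda=M\eta$, and define
$$\bar\lambda=\lambda-PB^\top\eta,\qquad\alpha_r=\omega_r\langle\varphi_r,\eta\rangle-\mathrm i\langle\varphi_r,\dot\zeta\rangle .$$
Since $d\eta=\dot\zeta\,dt+M^{-1}BP\,dZ$, differentiation gives (16) and (17). Finally, $X^\ast$ is the convex hull of the $a_i$, so $z(\infty)=\sum_i\lambda_i(\infty)a_i$. At this point, $H\zeta+B\lambda=0$. Hence, $\eta(\infty)=0$ and $\bar\lambda(\infty)=\lambda(\infty)$. ∎

Now, we define the *excess*
$$e_i=\sum_r|q_i^r||\alpha_r|-\bar\lambda_i=\sum_r\big(|q_i^r||\alpha_r|+q_i^r\operatorname{Re}\alpha_r\big)-\lambda_i.\tag{19}$$
It measures how far the present oscillation would carry the weights beyond the face $\lambda_i=0$. Condition (20) below ensures that contact with one face never reduces the excess at another. The oscillation is then forced to touch all faces as it settles, and this determines its center.

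**Theorem 6.1.** Let $F$ be given by (15), with $m=2$ or $p=1$. Assume that $\omega_1,\dots,\omega_p$ are rationally independent, that no $q_i^r$ is zero, and that
$$P_{ij}+2\sum_r(q_i^rq_j^r)_-\le0\qquad\text{for all }i\ne j.\tag{20}$$
Put $\lambda^\ast=|q^1|/\|q^1\|_1$. Then, for every $\delta>0$, there is $R$ such that every compact set $K\subseteq\{\|\zeta\|\ge R\}$ satisfies
$$\limsup_{\varepsilon\to0}\ \sup_{z^0\in K}\Big\|\Pi_\varepsilon(z^0)-\sum_{i=1}^m\lambda_i^\ast a_i\Big\|\le\delta .$$

*Proof.* Let $\delta$ be small, and take a limit motion with $\|\zeta(0)\|\ge R$. By Theorem 4.1 and Lemma 6.1, it suffices to prove $\bar\lambda(\infty)=\lambda^\ast+O(\delta)$ for large $R$. All implicit constants depend only on the problem. By (18), Lemma 2.1 applies, and we take $N$ and $T$ from it.

*A late time with nonnegative excesses.* Let $\bar N$ be a large constant. Since $N(T)\ge T$ and $N(\infty)\le C$, the function $N$ takes the value $\bar N$ after $T$ when $R$ is large. For a solution of $\ddot\eta+H\eta=0$ with $\|\eta\|_H^2+\|\dot\eta\|^2=\bar N^2$, the average of $\|\dot\eta\|^2/\bar N^2$ over long intervals tends uniformly to $1/2$. Hence, Lemma 2.1 (ii) gives a time $\tau_0\ge T$ with
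$$\|\dot\zeta(\tau_0)\|\ge\bar N/4,\qquad N(\tau_0)\le2\bar N .$$
Using $2|\alpha|(|\alpha|-|\operatorname{Re}\alpha|)\ge(\operatorname{Im}\alpha)^2$ in (19), together with $q_i^r\ne0$, we get $e_i(\tau_0)\ge c\bar N-1$ with $c>0$. We fix $\bar N$ so that this is nonnegative.

The values $W_i(\tau_0)$ are now bounded independently of $R$, and each $W_i$ is nonnegative and nonincreasing. Therefore,
$$|\alpha_r(t)|\le C,\qquad\sum_i[Z_i(t)-Z_i(\tau_0)]\le C\qquad\text{for all }t\ge\tau_0.\tag{21}$$

*A lower bound on the excesses.* By (17), we have $d|\alpha_r|\ge-\frac3t|\alpha_r|\,dt-\sum_j|q_j^r|\,dZ_j$. Where $\lambda_i>0$, we have $dZ_i=0$, so (16), (20), and (21) give
$$de_i\ge-\frac Ct\,dt-\sum_{j\ne i}\Big[P_{ij}+\sum_r\big(|q_i^rq_j^r|-q_i^rq_j^r\big)\Big]dZ_j\ge-\frac Ct\,dt .$$
On the other hand, $e_i\ge0$ at $\tau_0$ and, by (19), whenever $\lambda_i=0$. Thus,
$$e_i(t)\ge-C(t-\tau_0)/T\qquad\text{for all }t\ge\tau_0.\tag{22}$$

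*A time with small excesses.* By Kronecker's theorem, there is $\sigma$, depending on $\delta$, such that $\{(\omega_1t,\dots,\omega_pt)\mid0\le t\le\sigma\}$ is $\delta$-dense modulo $2\pi$. Consider $\lceil1/\delta\rceil$ consecutive intervals of length $\sigma$ starting at $\tau_0$. By (21), $\sum_iZ_i$ increases by $O(\delta)$ on one of them, say $[\tau_1,\tau_1+\sigma]$.

Take $R$ so large that $T\ge\sigma/\delta^2$. On this interval, (16) and (17) give
$$0\le\lambda_i(t)=\bar\lambda_i(\tau_1)+\sum_rq_i^r\operatorname{Re}\big[\exp(\mathrm i\omega_r(t-\tau_1))\,\alpha_r(\tau_1)\big]+O(\delta).$$
For each $i$, we can choose $t$ so that every summand is within $O(\delta)$ of $-|q_i^r||\alpha_r(\tau_1)|$. This yields $e_i(\tau_1)\le C\delta$. Together with (22), it shows that $e_i(\tau_1)=O(\delta)$ for all $i$.

Since $m=2$ or $p=1$, all vectors $|q^r|$ are multiples of $\lambda^\ast$. Hence, $\sum_r|\alpha_r(\tau_1)||q^r|=\kappa\lambda^\ast$ for some $\kappa\ge0$, and $\bar\lambda(\tau_1)=\kappa\lambda^\ast+O(\delta)$. The entries of $\bar\lambda$ sum to one, so
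$$\kappa=1+O(\delta),\qquad\bar\lambda(\tau_1)=\lambda^\ast+O(\delta).\tag{23}$$

*The center stays in place.* Following Melan's argument [7], we compare with a motion in which $Z$ is constant. Let $\hat\alpha_r$ solve (17) without its last term, with $\hat\alpha_r(\tau_1)=\alpha_r(\tau_1)/\kappa$. Each $|\hat\alpha_r|$ is nonincreasing, so
$$\hat\lambda:=\lambda^\ast+\sum_rq^r\operatorname{Re}\hat\alpha_r\ge0\qquad\text{on }[\tau_1,\infty).$$
With $Q^{-1}$ denoting the inverse of $Q$ on $\mathbf 1^\perp$, define
$$\Phi=\frac12\|\bar\lambda-\lambda^\ast\|_{Q^{-1}}^2+\frac12\sum_r|\alpha_r-\hat\alpha_r|^2 .$$
Then, (16) and (17) give
$$d\Phi=-\frac3t\sum_r[\operatorname{Im}(\alpha_r-\hat\alpha_r)]^2dt+\langle\lambda-\hat\lambda,dZ\rangle\le-\langle\hat\lambda,dZ\rangle\le0 .$$
By (21) and (23), $\Phi(\tau_1)=O(\delta^2)$. Therefore, $\bar\lambda(\infty)=\lambda^\ast+O(\delta)$. ∎

For two objectives, the threshold of Remark 5.1 (i) thus persists for any number of badly scaled variables.

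**Corollary 6.1.** Let $m=2$, and let $n$ and $p$ be arbitrary. For almost all data $(A,a_1,a_2)$ satisfying
$$\|c_1-c_2\|_H^2\le\tfrac12\|a_1-a_2\|_A^2,$$
the conclusion of Theorem 6.1 holds with the limit point $(a_1+a_2)/2$. The constant $1/2$ cannot be increased.

*Proof.* Put $c=c_1-c_2$, $E=\frac12\|c\|_H^2$, and $D_1=\frac12\|d_1-d_2\|_{A_{xx}}^2$. The hypothesis reads $E\le D_1$, and we may assume $c\ne0$. We have $P_{12}=-1/(2D_1)$ and $M=H+Hcc^\top H/(2D_1)$, so $Mc=(1+E/D_1)Hc$. It follows that
$$\sum_r(q_1^rq_2^r)_-=\frac{\langle Hc,M^{-1}Hc\rangle}{4D_1^2}=\frac E{2D_1(D_1+E)} .$$
Thus, (20) is equivalent to $E\le D_1$. Also, $\lambda^\ast=(1/2,1/2)$.

The remaining assumptions hold if the $\omega_r$ are rationally independent and no $\varphi_r$ is orthogonal to $c$. This is true for almost every $M$. With $A_{xx}$, $A_{x\zeta}$, $a_1$, and $a_2$ fixed, the map $H\mapsto M$ is polynomial, and its derivative at zero is the identity. Its Jacobian is therefore nonzero almost everywhere, so preimages of null sets are null.

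Finally, let $p=1$. Replacing $x$ by $x+J\zeta$, and changing $\zeta$ affinely and time linearly, turns limit motions of (15) into limit motions of (6) with $D_2=D_1$. The proof of Theorem 5.1 (ii) uses only these motions, Theorem 4.1, and continuity of the iterates. It therefore applies and excludes a collapse whenever $E>D_1>0$. ∎

**Remark 6.1.** For more objectives, the selected weights need not be equal. Let $n=m$ and $p=1$, let $A$ be the identity, and let $d_i$ be the $i$th unit vector. Take nonzero numbers $c_i$ with $\sum_ic_i=0$. Then, (20) reads $2m(c_ic_j)_-\le1+\sum_lc_l^2$, and
$$\lambda_i^\ast=\frac{|c_i|}{|c_1|+\dots+|c_m|}.$$
For example, $(c_1,c_2,c_3)=(0.1,0.2,-0.3)$ gives $\lambda^\ast=(1/6,1/3,1/2)$. The same weights are selected when these $c_i$ are multiplied by any factor in $(0,1)$. Hence, the compromise is decided by a variable on which the objectives almost agree.

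## 7 Conclusion

We have shown that, under bad scaling, the accelerated proximal gradient method for multiobjective optimization behaves as an oscillator with hysteresis. For the bi-objective composite problems (6), we determined exactly which Pareto points it reaches from distant initial points, including the threshold below which only one remains. For quadratics with a common Hessian, we obtained the selected weights under explicit conditions. The spread of a multistart frontier can therefore depend entirely on the units of the variables, although every run converges at the accelerated rate.

These results are asymptotic: $\varepsilon$ tends to zero with the set of initial points fixed, and we give no explicit bound on how small it must be. Theorem 4.1 holds for all problems (1), but the selection theorems require a common curvature in the badly scaled variables. It remains open to describe the selected set without this structure, and to find the exact threshold for three or more objectives.
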